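# Tight Additive Approximation Bounds for Fair Repetitive Interval Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair repetitive interval scheduling, each of $n$ clients requests one time interval on each of $m$ days, and a single machine serves pairwise disjoint requests every day. A schedule is $k$-fair if every client is served on at least $k$ days. Deciding whether one exists is NP-hard. We determine, up to an absolute constant factor, how accurately the best possible fairness can be computed in polynomial time, assuming P ≠ NP.

Let $\rho$ be the ratio of the longest to the shortest processing time. If a $k$-fair schedule exists, we find one that is $(k-O((\rho k)^{1/3}))$-fair, whatever the number of clients and days. For every sufficiently large $k$ and any two integer processing times that differ by at least two and have ratio $\rho\le\sqrt k$, improving the order of this error is NP-hard. For $\rho>\sqrt k$ we prove matching bounds of order $\min\{k,\sqrt{k\log(2\rho/\sqrt k)}\}$ for estimating the optimal value. The condition on the processing times cannot be dropped: if they differ by at most one, the optimal value can be computed to within one day.

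## 1 Introduction

A provider who serves the same clients every day can make up for a refused request on a later day. Its clients therefore judge it by how often they are served over a long period. When the fairest plan is too hard to compute, the natural question is how many days of service an efficient method must give up. This paper answers that question for requests that must be processed just in time.

### 1.1 Fair Repetitive Scheduling

The framework of fair repetitive scheduling originates with Heeger et al. [2], who count the tardy jobs of each client, and Hermelin et al. [3], who consider completion times, waiting times and lateness. Koren, Pinedo and Shabtay [4] give further complexity results. Buchem, Megow, Uetz and Winschermann [5] give approximation algorithms for weighted completion times.

The just-in-time version is due to Heeger, Hermelin, Itzhaki, Molter and Shabtay [1]. They show that it is solvable in polynomial time for unit processing times, and NP-hard when all processing times equal two, there are three days, and every client must be served once. Since it is hard to tell optimum zero from optimum one, no purely multiplicative guarantee is possible. The appropriate measure is thus the additive error. Independent randomized rounding loses $O(\sqrt{k\log n})$ out of $k$ days. We know of no earlier bound for this problem that is independent of $n$, and of no hardness result that excludes an error of a single day.

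A related line of work concerns fair representation by independent sets. Aharoni et al. [6] and Alishahi and Meunier [7] use topological methods to find independent sets in a colored path that contain almost half of every color. The recent preprint [8], on fairness under scheduling and matching constraints, obtains such splittings in polynomial time with a logarithmic additive error. Our lower bound shows that guarantees of this strength fail once one request can lie strictly inside another.

### 1.2 Approximately Fair Interval Schedules

On day $i\in[m]$, client $j\in[n]$ has a job with a positive integer processing time $p_{i,j}$ and an integer due date $d_{i,j}$. The job occupies the interval $I_{i,j}=(d_{i,j}-p_{i,j},d_{i,j}]$. Two jobs of the same day *conflict* if their intervals intersect. A *schedule* is a conflict-free set of jobs, and it is *$k$-fair* if it contains at least $k$ jobs of every client. We write OPT for the largest integer $k$ for which there is a $k$-fair schedule. In the notation of [1], this is the problem $1\mid\mathrm{rep}\mid\min_j\sum_i Z_{i,j}$. We study the following relaxation.

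> **Fair Repetitive Interval Scheduling with Error $\Delta$**
>
> *Input:* An instance as above and a positive integer $k$.
>
> *Task:* Distinguish $\mathrm{OPT}\ge k$ from $\mathrm{OPT}<k-\Delta$.

The *ratio* of an instance is $\rho=p_{\max}/p_{\min}$, where $p_{\max}$ and $p_{\min}$ are its largest and smallest processing times.

### 1.3 Our Contribution

The problem changes from hard to easy when $\Delta$ reaches the order of

$$
\Lambda(k,\rho)=
\begin{cases}
(\rho k)^{1/3} & \text{if } \rho\le\sqrt k,\\[4pt]
\min\Big\{k,\ \sqrt{k\,\big(1+\ln(\rho/\sqrt k)\big)}\Big\} & \text{if } \rho>\sqrt k.
\end{cases}
$$

Note that $k^{1/3}\le\Lambda(k,\rho)\le k$. In Section 3 we prove the upper bound by rounding *fractional* schedules, the solutions of the natural linear program (Definition 5).

**Theorem 1.** *There is an absolute constant $C$ such that every instance of ratio $\rho$ with a fractional $k$-fair schedule satisfies $\mathrm{OPT}\ge k-C\Lambda(k,\rho)$. Hence the problem with error $C\Lambda(k,\rho)$ is solvable in polynomial time. Moreover, for such an instance one can find*

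1. *a $(k-O((\rho k)^{1/3}))$-fair schedule in deterministic polynomial time, and*
2. *a $(k-O(\sqrt{k\ln(2\rho k)}))$-fair schedule in expected polynomial time.*

The first algorithm loses $O(\Lambda)$ days when $\rho\le\sqrt k$. The second does so when $\rho\ge k^{1/2+\delta}$ for a fixed $\delta>0$.

Our main result, proved in Section 4, is a matching lower bound for the whole range of ratios.

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ with the following property. Fix integers $k\ge k_0$, $p\ge1$ and $p'\ge p+2$, and let $\rho=p'/p$. Then the problem with error $c\Lambda(k,\rho)$ is NP-hard. This holds even if $m\le 9k$, all processing times are day-independent and belong to $\{p,p'\}$, and a fractional $k$-fair schedule exists.*

The same instances show, without any complexity assumption, that the additive integrality gap in Theorem 1 is tight. The ratio in Theorem 2 may be arbitrarily close to one. For example, processing times $100$ and $102$ already force an error of order $k^{1/3}$. Processing times $100$ and $101$ do not, as we deduce in Section 5 from the theorem of Alishahi and Meunier.

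**Theorem 3.** *If $p_{\max}-p_{\min}\le1$, then one can compute in polynomial time an integer $k$ with $\mathrm{OPT}\in\{k-1,k\}$.*

Together with [1], these theorems classify every fixed set of processing times.

**Corollary 4.** *Let the processing times be restricted to a fixed finite nonempty set $P$.*

1. *If $P=\{1\}$, then OPT is computable in polynomial time.*
2. *If $P\ne\{1\}$ and $\max P-\min P\le1$, then computing OPT is NP-hard, but its value can be estimated to within one in polynomial time.*
3. *Otherwise, a schedule of fairness $\mathrm{OPT}-O(\mathrm{OPT}^{1/3})$ can be found in polynomial time, and the order of this error is optimal unless P = NP.*

The cube root comes from a trade-off. A chain of overlapping long jobs behaves like one binary decision, which affects all the short jobs lying under it. Breaking every chain after about $L$ jobs costs the owners of the long jobs $k/L$ days. The remaining decisions each affect about $\rho L$ clients, and balancing them costs $\sqrt{\rho L}$ days. The two costs meet at $(\rho k)^{1/3}$.

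The upper bound follows this outline. It combines shifting [13] and bitwise rounding [14] with the recent solution of the Komlós problem [9, 10, 11]. The lower bound borrows from Charikar, Newman and Nikolov [12] the idea of composing a hard constraint system with a matrix of high discrepancy. The new difficulty is that a schedule may break the chains wherever it likes. We therefore need a matrix whose discrepancy remains high even when the coloring may change from row to row (Lemma 11).

## 2 Fractional Schedules and Discrepancy

**Definition 5.** A *fractional $k$-fair schedule* is a vector $x\in[0,1]^{m\times n}$ such that

$$
\sum_{j:\ \tau\in I_{i,j}}x_{i,j}\le1\quad\text{for every day $i$ and time $\tau$},\qquad
\sum_i x_{i,j}\ge k\quad\text{for every client $j$}.
$$

These vectors form a polytope $Q_k$. It suffices to impose the first condition at due dates, so $Q_k$ has a description of polynomial size. If $\mathrm{OPT}\ge k$, then $Q_k$ contains an integer point.

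We round fractional schedules by signing the columns of sparse matrices. We use the following lemma of Karingula and Lovett, which is the core of their simplification of the proof of the Komlós conjecture by Guo, Fang and Lu [9]. Here $d_{\rm TV}$ denotes total variation distance.

**Lemma 6** ([10, Lemma 1.4]). *Let $a_1,\dots,a_N\in\mathbb R^n$, and let $X$ be a finitely supported random vector with $d_{\rm TV}(X,X+6a_s)\le1/3$ for all $s$. Then there are signs $\sigma_s\in\{-1,1\}$ such that $\mathbb EX+\sum_s\sigma_sa_s$ lies in the convex hull of the support of $X$.*

Our matrices have sparse rows as well as sparse columns. For $w,T\ge1$ put

$$f(w,T)=\sqrt{w\ln(1+T/w)}.$$

This function interpolates between the bound $\sqrt T$ conjectured by Beck and Fiala [15] and a bound of the form proved by Spencer [16].

**Lemma 7.** *Let $A\in\{-1,0,1\}^{n\times N}$ have at most $w$ nonzero entries in each row and at most $T$ in each column. Then $\|A\sigma\|_\infty\le125f(w,T)$ for some $\sigma\in\{-1,1\}^N$.*

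*Proof.* Write $f=f(w,T)$, and note that $f\ge\sqrt{\ln2}$. Let $D=\lceil6+26f\rceil$ and $b=\lceil89f\rceil$, so that $D+b\le125f$.

We begin with a discrete version of the tent distribution of [10]. Let $\varphi:\mathbb Z\to\mathbb R$ be the function $\max\{b-|z|,0\}$, scaled to have $\ell_2$-norm one. Before scaling, its squared norm is $b(2b^2+1)/3$. Hence $\|\varphi-\varphi(\cdot+1)\|_2^2\le3/b^2$, and the triangle inequality gives $\langle\varphi,\varphi(\cdot+z)\rangle\ge1-3z^2/(2b^2)$ for every integer $z$. These inner products lie in $[0,1]$. The product function $\Phi=\varphi^{\otimes n}$ therefore satisfies $\langle\Phi,\Phi(\cdot+v)\rangle\ge1-3\|v\|_2^2/(2b^2)$ for $v\in\mathbb Z^n$. If $Z$ has distribution $\Phi^2$, then Cauchy–Schwarz gives

$$
d_{\rm TV}(Z,Z+v)\le\|\Phi-\Phi(\cdot+v)\|_2\le\sqrt3\,\|v\|_2/b. \tag{1}
$$

Let $Y$ be uniform on $\{-18,\dots,18\}^N$ and independent of $Z$. Let $\kappa$ truncate each coordinate of a vector to $[-D,D]$, and set $X=\kappa(AY)+Z$. By symmetry $\mathbb EX=0$, and always $\|X\|_\infty\le D+b$. It remains to verify the hypothesis of Lemma 6.

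Fix a column $a$ of $A$, and put $X'=\kappa(AY+6a)+Z$. This vector arises by shifting one coordinate of $Y$ by $6$, so $d_{\rm TV}(X,X')\le6/37<1/6$. Also $X'=X+6a+v(Y)$, where

$$v(Y)=\kappa(AY+6a)-\kappa(AY)-6a.$$

The $j$th coordinate of $v(Y)$ has absolute value at most $6$. It vanishes unless $a_j\neq0$ and $|(AY)_j|>D-6$. By Hoeffding's inequality, the latter event has probability at most $2\exp(-(26f)^2/(648w))\le2w/(w+T)$. Thus

$$\mathbb E\|v(Y)\|_2^2\le\frac{72\,wT}{w+T}\le72f^2,$$

where we used $\ln(1+y)\ge y/(1+y)$. Conditioning on $Y$ and applying (1), we get $d_{\rm TV}(X',X+6a)\le\sqrt{216}\,f/b<1/6$. Hence $d_{\rm TV}(X,X+6a)\le1/3$. ∎

Lemma 7 is an existence statement. Our algorithms use the following results in its place.

**Theorem 8.** *Let $A$ be a $\{-1,0,1\}$-matrix with at most $T$ nonzero entries in each column. In deterministic polynomial time one can find signs with $\|A\sigma\|_\infty\le2T$ (Beck and Fiala [15]), and also signs with $\|A\sigma\|_\infty=O(\sqrt T)$ (Guo, Fang and Lu [11]).*

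The second bound is [11, Theorem 1.1] applied to $A/\lceil\sqrt T\rceil$. That theorem counts arithmetic operations. Polynomial bit complexity for rational matrices was established by Li; see [11, Section 1.2].

## 3 Rounding Fractional Schedules

This section proves Theorem 1. Let $x\in Q_k$. After scaling down the variables of each client, we may assume that $\sum_ix_{i,j}=k$ for every $j$. We first cut each day into short blocks in a way that costs every client little.

**Lemma 9.** *For every integer $1\le L\le k$, one can in polynomial time discard some jobs and partition the rest into blocks such that:*

- *the discarded jobs of each client have total $x$-value at most $k/L+2$;*
- *each block belongs to a single day, and jobs of different blocks do not conflict;*
- *every conflict-free subset of a block has at most $2\rho L$ jobs.*

*Proof.* On each day, partition the integer multiples of $p_{\max}$ into *windows* of $L$ consecutive multiples. We select one point from every window and discard the jobs that contain a selected point. A block consists of the jobs lying between two consecutive selected points. These points are less than $2Lp_{\max}$ apart, so the last two properties hold for every selection.

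If a window has a point that lies in no job, select the first such point. Each job contains at most one multiple of $p_{\max}$, so the remaining windows have at most $mn$ points in total. Give each of these points $\tau$ a variable $z_\tau$, initially $1/L$. For a point $\tau$ of day $i$, put $a_{j,\tau}=x_{i,j}$ if $\tau\in I_{i,j}$, and $a_{j,\tau}=0$ otherwise. Then $\sum_ja_{j,\tau}\le1$. The *loss* $\sum_\tau a_{j,\tau}z_\tau$ of client $j$ is initially at most $k/L$.

We round $z$ as in [15]. Suppose that $M>0$ variables are fractional. Call client $j$ *heavy* if its coefficients on these variables sum to more than $2$. There are fewer than $M/2$ heavy clients. The variables of a window sum to one, so at most $M/2$ windows contain fractional variables. We can therefore move the fractional variables in a nonzero direction that preserves all window sums and the losses of all heavy clients. Move until another variable reaches $0$ or $1$, and repeat. The loss of a client stays fixed while it is heavy, and grows by at most $2$ in total afterwards. ∎

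A *$q$-fold schedule* is a multiset of undiscarded jobs that covers every time point of every day at most $q$ times. The *share* of a client is the number of its jobs in the multiset, divided by $q$. By greedy coloring of intervals, the part of a $q$-fold schedule in any block splits into $q$ conflict-free sets, where two copies of one job are regarded as conflicting. Put $T=4\rho L$.

**Lemma 10.** *Given a $2q$-fold schedule with all shares at most $k$, there is a $q$-fold schedule with all shares at most $k$ in which no share has decreased by more than $125f(k,T)/\sqrt{2q}$. A decrease of at most $T/q$, or of $O(\sqrt T/q)$, can be achieved in polynomial time.*

*Proof.* Split the jobs in each block into $2q$ conflict-free sets, and arrange these in $q$ pairs. For each pair $(U,U')$, form a column whose $j$th entry is the number of jobs of client $j$ in $U$ minus the number in $U'$. A client has only one job per day, so this gives a $\{-1,0,1\}$-matrix $A$. It has at most $T$ nonzero entries per column and at most $2qk$ per row.

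Given signs $\sigma$, keep $U$ if its column has sign $+1$, and keep $U'$ otherwise. The result is a $q$-fold schedule, and the share of client $j$ changes by $(A\sigma)_j/(2q)$. If a share now exceeds $k$, remove jobs until it equals $k$. The first claim follows from Lemma 7, since $f(2qk,T)\le\sqrt{2q}\,f(k,T)$. The second follows from Theorem 8. ∎

*Proof of Theorem 1.* Apply Lemma 9, with $L$ chosen below. Let $q_0$ be the least power of two with $q_0\ge m$, and take $\lfloor q_0x_{i,j}\rfloor$ copies of each undiscarded job. This is a $q_0$-fold schedule whose shares lie between $k-k/L-3$ and $k$. Apply Lemma 10 repeatedly until a $1$-fold schedule remains. The bounds on the decreases form a geometric series, so

$$
\mathrm{OPT}\ge k-\frac kL-3-O\big(f(k,4\rho L)\big). \tag{2}
$$

Let $\Lambda=\Lambda(k,\rho)$. If $\Lambda=k$, there is nothing to prove. Otherwise take $L=\lceil k/\Lambda\rceil\le2k/\Lambda$. Then $k/L\le\Lambda$ and $f(k,4\rho L)^2\le k\ln(1+8\rho/\Lambda)$. For $\rho\le\sqrt k$, the last expression is at most $8\rho k/\Lambda=8\Lambda^2$. For $\rho>\sqrt k$ we have $\Lambda\ge\sqrt k$, so it is at most $k\ln(9\rho/\sqrt k)\le3\Lambda^2$. Thus (2) gives $\mathrm{OPT}\ge k-C\Lambda$. Testing whether $Q_k$ is empty therefore solves the problem with error $C\Lambda$.

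For the first algorithm, we may assume that $(\rho k)^{1/3}<k$. Take $L=\lceil k/(\rho k)^{1/3}\rceil$ and use the bound $O(\sqrt T/q)$ in every halving step. The total loss is $k/L+3+O(\sqrt{\rho L})=O((\rho k)^{1/3})$.

For the second algorithm, take $L=k$. Pass from $2q$ to $q$, with the bound $T/q$, only while $q\ge T$. This yields a $q$-fold schedule with $q<2T$ and all shares in $[k-6,k]$. Split each block into $q$ conflict-free sets and choose one of them uniformly, independently for different blocks. The number of jobs that a client receives is a sum of independent indicators whose mean is its share. By the Chernoff bound, it falls below $k-6-s$ with probability at most $\exp(-s^2/(2k))$.

This event depends on at most $qk$ blocks, each of which involves at most $qT$ clients. It thus shares random choices with at most $q^2kT\le256k^4\rho^3$ other such events. The Moser–Tardos algorithm [17] avoids all of them in expected polynomial time provided that $\exp(1-s^2/(2k))\,(256k^4\rho^3+1)\le1$. This holds for some $s=O(\sqrt{k\ln(2\rho k)})$. ∎

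## 4 Hardness for Two Processing Times

We now prove Theorem 2. We first construct the matrix on which the reduction rests, then describe the instance, and finally prove its correctness.

### 4.1 Discrepancy against changing colorings

For an $R\times t$ matrix $F$ with rows $F_1,\dots,F_R$, define its *variation* by

$$\operatorname{var}(F)=\sum_{r<R}\|F_{r+1}-F_r\|_1.$$

For $0<\eta<1$, call $F\in\{-3,\dots,3\}^{R\times t}$ *$\eta$-steady* if it has at least $\eta Rt$ nonzero entries and $\operatorname{var}(F)\le t/\eta$. One may view $F$ as a coloring of $t$ columns that is allowed to change slowly from row to row.

**Lemma 11.** *Let $0<\eta<1$ and $K=500^2/\eta^5$. Let $u,t,R$ be positive integers with $u\le\eta t/2$ and $R\ge K\cdot121^u\,t$, and put $\theta=\sqrt{\eta ut}/8$. There is a matrix $G\in\{-1,1\}^{R\times t}$ such that every $\eta$-steady $F$ has a row $r$ with $\langle G_r,F_r\rangle<-\theta$.*

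*Proof.* Choose $G$ uniformly at random. Put

$$\psi(y)=\max\{0,-y-\theta\},\qquad\Psi(F)=\sum_r\psi(\langle G_r,F_r\rangle).$$

We need an outcome with $\Psi(F)>0$ for all $\eta$-steady $F$. All maxima below range over these finitely many matrices.

*The mean of $\Psi(F)$.* At least $\eta R/2$ rows of $F$ have at least $\eta t/2$ nonzero entries. In such a row, divide the nonzero entries into $u$ groups, each of size at least $\lfloor\eta t/(2u)\rfloor\ge\eta t/(4u)$. The contribution $Y$ of one group to $\langle G_r,F_r\rangle$ is symmetric, and it satisfies $\mathbb EY^2\ge\eta t/(4u)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality, applied to $Y^2$, gives

$$\Pr\Big[Y\le-\tfrac14\sqrt{\eta t/u}\Big]\ge\frac3{32}>\frac1{11}.$$

The groups are independent, so $\langle G_r,F_r\rangle\le-2\theta$ with probability at least $11^{-u}$. Using $\sqrt R\ge500\cdot11^u\sqrt t/\eta^{5/2}$ and $\theta\ge\sqrt{\eta t}/8$, we obtain

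$$
\mathbb E\Psi(F)\ge\frac{\eta R}{2}\cdot\frac{\theta}{11^u}>\frac{31\,t\sqrt R}{\eta}. \tag{3}
$$

*Reduction to a linear function.* The rows of $G$ are independent, and $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Let $\xi_1,\dots,\xi_R$ be further independent uniform signs. Symmetrization, followed by the contraction principle [18, Section 4.2] in its form without absolute values, gives

$$
\mathbb E\max_F\big(\mathbb E\Psi(F)-\Psi(F)\big)
\le2\,\mathbb E\max_F\sum_r\xi_r\,\psi(\langle G_r,F_r\rangle)
\le2\,\mathbb E\max_F\sum_r\xi_r\langle G_r,F_r\rangle. \tag{4}
$$

The signs $\xi_r$ can be absorbed into $G$. The right-hand side therefore equals $2\,\mathbb E\max_F\sum_{r,h}G_{r,h}F_{r,h}$.

*Bounding the linear function.* Let $\lambda=\lceil\sqrt R\rceil$ and fix a column $h$. Define a walk by $W_0=0$ and $W_r=W_{r-1}+G_{r,h}$, except that $W_r$ is *reset* to zero whenever this sum reaches $\pm\lambda$. Let $J_h$ be the total number of resets. The process

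$$W_r^2+\lambda^2\cdot(\text{number of resets up to step }r)-r$$

is a martingale, so $\mathbb EJ_h\le R/\lambda^2\le1$. We have $G_{r,h}=W_r-W_{r-1}$, apart from an extra term $\pm\lambda$ at each reset. Since $|W_r|<\lambda$ and $|F_{r,h}|\le3$, summation by parts yields

$$
\sum_rG_{r,h}F_{r,h}\le3\lambda J_h+3\lambda+\lambda\sum_{r<R}|F_{r+1,h}-F_{r,h}|.
$$

Sum this over $h$, and observe that $J_h$ does not depend on $F$. We get

$$\mathbb E\max_F\sum_{r,h}G_{r,h}F_{r,h}\le\lambda\,(6t+t/\eta)\le14\,t\sqrt R/\eta.$$

By (4), some $G$ satisfies $\Psi(F)\ge\mathbb E\Psi(F)-28\,t\sqrt R/\eta$ for all $\eta$-steady $F$ at once. By (3), all these values are positive. ∎

### 4.2 The construction

We use the following form of the PCP theorem [19, Section 2.1]. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some absolute constant $0<\varepsilon<1$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least an $\varepsilon$-fraction of the clauses.

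Let the formula have $N$ clauses. By taking disjoint copies we may assume that $N\ge k$. Add two new variables to each clause as positive literals, and replace the clause by the *equation*

> exactly three of these five literals are true.

The new variables can be set so that the equation holds if and only if the original clause is satisfied. We now have $N$ equations and at most $3N$ variables, each occurring in at most five equations.

**Parameters.** Let $\eta=\varepsilon/100$, let $K$ be as in Lemma 11, and put $B=150K$ and $c=1/(160B)$. These are absolute constants. Write $\Lambda=\Lambda(k,\rho)$ and $\Delta=c\Lambda$, and put

$$\mu=\min\{k,\Lambda^2\},\qquad z=\Lambda^2/\mu.$$

Then $\mu\ge k^{2/3}$ and $1\le z\le\mu$. Let $t$ be the largest even integer not exceeding $\mu/3$, and define

$$
u=\Big\lceil\frac{\eta z}{24}\Big\rceil,\qquad
S=\Big\lceil\frac{Bk}{\Lambda}\Big\rceil,\qquad
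\nu=\Big\lfloor\frac{p'-2}{p}\Big\rfloor,\qquad
R=\nu S,\qquad
g=\Big\lfloor\frac kt\Big\rfloor.
$$

**Lemma 12.** *If $k$ exceeds a suitable absolute constant $k_0$, then $u,t,R$ satisfy the hypotheses of Lemma 11. Moreover,*

$$
\theta\ge11\Delta,\qquad S\Delta\le k/80,\qquad S\ge50/\varepsilon,\qquad g\ge k/(2t). \tag{5}
$$

*Proof.* For large $k$ we have $t\ge\mu/6$, and hence $u\le\eta t/4+1\le\eta t/2$. Also $\nu\ge1$ and $p'\le(\nu+1)p+1\le3\nu p$, so $\nu\ge\rho/3$.

We claim that $\rho k/\Lambda\ge\mu\exp((z-1)/2)$. If $\rho\le\sqrt k$, then $z=1$ and both sides equal $\Lambda^2$. Otherwise $\mu=k$, $\Lambda=\sqrt{kz}$ and $\rho\ge\sqrt k\exp(z-1)$, and the claim follows from $z\le\exp(z-1)$. Consequently,

$$R\ge\frac{B\rho k}{3\Lambda}\ge150K\,t\exp((z-1)/2).$$

Since $121^u\le121\exp(z/5)\le150\exp((z-1)/2)$, this gives $R\ge K\cdot121^ut$.

Finally, $ut\ge\eta\Lambda^2/144$, so $\theta\ge\eta\Lambda/96\ge11\Delta$. The other inequalities follow from $B\le S\le2Bk/\Lambda$ and $t\le k$. ∎

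Fix a matrix $G$ as in Lemma 11. Its size depends only on the constants $k,p,p'$, so it can be found by exhaustive search. We call jobs of length $p'$ *long* and jobs of length $p$ *short*. We first describe a gadget in which each client has an individual *demand* of at most $k$, and then turn the gadget into an instance.

**Chains.** For every variable $v$ and every $h\in[t]$, create a *chain* $(v,h)$ of $10S$ long jobs, each starting $p'-1$ time units after the previous one. Two jobs of a chain conflict exactly when they are consecutive. The middle $p'-2$ time units of a long job meet no other long job. Reserve $\nu$ disjoint *slots* of length $p$ there.

Label the jobs of the chain alternately by the literals $v,\neg v,v,\neg v,\dots$. A $v$-job and the following $\neg v$-job form a *cell*. Divide the $5S$ cells into $S$ *segments* of five consecutive cells. Assign to each equation $e$ containing $v$ its own position among the five, the same in all segments of all chains of $v$. The cell in that position is the *$e$-cell* of the segment.

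**Chain clients.** Partition the variables into at most $4N/g$ *batches* of size at most $g$. This is possible because $N\ge k\ge g$. For every batch $\beta$ and every $b\in[5S]$, create two clients that share the $b$th cells of the chains $(v,h)$ with $v\in\beta$ and $h\in[t]$:

- The first owns the $v$-job if $h\le t/2$, and the $\neg v$-job if $h>t/2$.
- The second owns the other job of each of these cells.

Both have demand $|\beta|t/2\le k$.

**Test clients.** Write each $r\in[R]$ as $r=(s-1)\nu+a$ with $s\in[S]$ and $a\in[\nu]$. For every equation $e$ and every $r$, create a client $(e,r)$ with $5t$ short jobs, one for each $h\in[t]$ and each literal $\ell$ of $e$. If $v$ is the variable of $\ell$, this job lies in the $e$-cell of segment $s$ of chain $(v,h)$. It occupies

- slot $a$ of the job labelled $\ell$, if $G_{r,h}=1$;
- slot $a$ of the job labelled $\neg\ell$, if $G_{r,h}=-1$.

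No slot is used twice. The demand of $(e,r)$ is $\sum_h(5+G_{r,h})/2\le3t\le k$.

**Days.** Color the variables greedily with $g+20$ colors, so that variables in a common batch or a common equation receive different colors. Create a day for each pair of a color and an index $h\in[t]$. Place chain $(v,h)$, together with the short jobs in its slots, on the day given by the color of $v$ and by $h$. Different chains receive disjoint time ranges. By the choice of the coloring, no client has two jobs on one day.

Add $k$ further days. A client with demand $k'$ receives a job without any conflicts on $k-k'$ of them. This job is long for a chain client and short for a test client. The number of days is $m=(g+20)t+k\le9k$.

Finally, take $m+1$ copies of everything constructed so far. The copies use the same $m$ days, have disjoint sets of clients, and occupy disjoint time ranges after time $p'$. Whenever a client has no job on some day, give it a *filler* job, namely $(0,p']$ for a chain client and $(0,p]$ for a test client.

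This completes the instance. It can be built in polynomial time, and its processing times are day-independent and belong to $\{p,p'\}$.

### 4.3 Correctness

**Lemma 13.** *The instance always has a fractional $k$-fair schedule. If the formula is satisfiable, then $\mathrm{OPT}\ge k$.*

*Proof.* Suppose that the literals have values $y(\ell)\in[0,1]$ with $y(\neg\ell)=1-y(\ell)$, and that the five values in every equation sum to three. Give each long job labelled $\ell$ the value $1-y(\ell)$, and give the short jobs in its slots the value $y(\ell)$. Give the conflict-free jobs on the last $k$ days the value one, and the fillers the value zero. Every time point then has load at most one.

A chain client collects $t/2$ from each variable of its batch. For each $h$, the test client $(e,r)$ collects three if $G_{r,h}=1$ and two if $G_{r,h}=-1$. Thus every client collects its demand in the gadget, and $k$ in total.

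Suitable values always exist: take $1/2$ for the original variables and $3/4$ for the new ones. If the formula is satisfiable, the values can be taken in $\{0,1\}$, and we obtain a $k$-fair schedule. ∎

**Lemma 14.** *If every assignment falsifies at least $\varepsilon N$ clauses, then $\mathrm{OPT}<k-\Delta$.*

*Proof.* Suppose that there is a $(k-\Delta)$-fair schedule. It contains at most one filler per day, so in one of the $m+1$ copies no filler is scheduled. We work in this copy. Every client receives at least its demand minus $\Delta$ from the jobs in the chains and slots.

*Step 1: Chains rarely change their value.* Call a cell *empty* if neither of its long jobs is scheduled. Fix a batch $\beta$ and an index $b$. The two corresponding chain clients own the long jobs of $|\beta|t$ cells. Together they receive at least $|\beta|t-2\Delta$ of these jobs, and at most one per cell. Therefore

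$$
\text{at most $2\Delta$ of the $b$th cells in the chains of a batch are empty.} \tag{6}
$$

By (5), the total number of empty cells is at most

$$\frac{4N}{g}\cdot5S\cdot2\Delta\le\frac{80NtS\Delta}{k}\le Nt.$$

Say that a cell of a chain of $v$ sets $v$ to *false* if its $v$-job is scheduled, and to *true* otherwise. In a nonempty cell, the scheduled long job is then the one labelled by the false literal. A *switch* is a pair of consecutive cells with different values.

If a true cell is followed by a false cell, the first is empty: its $v$-job is not scheduled, and its $\neg v$-job conflicts with the scheduled $v$-job of the next cell. The two directions of switching alternate along a chain, so a chain with $E$ empty cells has at most $2E+1$ switches. There are at most $3Nt$ chains. Hence there are at most $5Nt$ switches in total.

*Step 2: Test clients bound the inner products.* For each equation $e$, define an $R\times t$ matrix $F^e$ as follows. For $r=(s-1)\nu+a$ and $h\in[t]$, read the value of each variable $v$ of $e$ from the $e$-cell of segment $s$ of chain $(v,h)$. Let $F^e_{r,h}$ be the number of true literals of $e$, minus three. Thus $-3\le F^e_{r,h}\le2$.

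Consider the five short jobs of client $(e,r)$ with index $h$. The number of them that lie in a long job labelled by a true literal is $3+F^e_{r,h}$ if $G_{r,h}=1$, and $2-F^e_{r,h}$ if $G_{r,h}=-1$. In both cases it equals

$$\frac{5+G_{r,h}}2+G_{r,h}F^e_{r,h}.$$

Any other short job can be scheduled only if its cell is empty. For a fixed variable of $e$, the jobs of $(e,r)$ lie in cells with a common index. By (6), at most $10\Delta$ of its $5t$ jobs lie in empty cells. The client thus receives at most its demand plus $\langle G_r,F^e_r\rangle+10\Delta$. It follows that

$$
\langle G_r,F^e_r\rangle\ge-11\Delta\ge-\theta\qquad\text{for all $e$ and $r$.} \tag{7}
$$

*Step 3: Some $F^e$ is $\eta$-steady.* The variation of $F^e$ is at most the number of switches in the chains of the variables of $e$. Each variable occurs in at most five equations, so $\sum_e\operatorname{var}(F^e)\le25Nt$. Hence at most $25\eta N=\varepsilon N/4$ equations have $\operatorname{var}(F^e)>t/\eta$.

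The entry $F^e_{r,h}$ depends on $r$ only through its segment $s$. Call a triple $(e,s,h)$ *nonzero* if this entry is nonzero. For each pair $(s,h)$, define an assignment by reading every variable $v$ from the first cell of segment $s$ of chain $(v,h)$. This assignment violates at least $\varepsilon N$ equations. For each violated equation $e$, the triple $(e,s,h)$ is nonzero unless one of its five chains has a switch inside segment $s$. A switch affects at most five triples in this way. By (5), the number of nonzero triples is therefore at least

$$\varepsilon NSt-25Nt\ge\varepsilon NSt/2.$$

The equations with variation above $t/\eta$ account for at most $\varepsilon NSt/4$ of these triples. The equations with fewer than $\eta St$ nonzero triples account for at most $\varepsilon NSt/100$. So some equation $e$ belongs to neither class. Its matrix $F^e$ has at least $\eta St\nu=\eta Rt$ nonzero entries, and is thus $\eta$-steady. Lemma 11 now gives a row that violates (7), a contradiction. ∎

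Theorem 2 follows from Lemmas 13 and 14.

## 5 Almost Identical Processing Times

The reduction of Section 4 needs room for a short job strictly inside a long one. Without such nesting, a fractional schedule can be laid out along a path, and the following result applies.

**Theorem 15** (Alishahi and Meunier [7, Theorem 1 and Proposition 1]). *Let $q$ be a power of two, and let the vertices of a path be partitioned into sets $V_1,\dots,V_n$ of size at least $q-1$. There is a set $U$ of vertices at pairwise distance at least $q$ such that $|U\cap V_j|\ge\lfloor(|V_j|+1)/q\rfloor-1$ for all $j$.*

To obtain a power of two as the denominator, we combine the linear program with an integer feasibility test for linear equations, an idea from promise constraint satisfaction [20].

*Proof of Theorem 3.* Call $k\in\{0,\dots,m\}$ *admissible* if $Q_k$ is nonempty and its affine hull contains an integer point. This can be tested in polynomial time, using linear programming and the Hermite normal form [21]. We output the largest admissible $k$. Since OPT is admissible, $\mathrm{OPT}\le k$. It remains to show that $\mathrm{OPT}\ge k-1$, and we may assume that $k\ge1$.

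The affine hull of $Q_k$ is an integer point plus the span of some integer vectors. Points whose denominators are powers of two are therefore dense in it. As $Q_k$ has nonempty relative interior, there are $x\in Q_k$ and a power of two $q$ such that $qx$ is integral.

Sort the jobs of each day by due date, breaking ties by starting time. Because the data are integers and $p_{\max}-p_{\min}\le1$, the starting times are then nondecreasing too. Form a path by listing each job $qx_{i,j}$ times in this order, one day after another. Let $V_j$ consist of the entries of client $j$. Then $|V_j|\ge qk$, and Theorem 15 gives a set $U$ with at least $k-1$ entries of each client.

Suppose that two entries conflict or are copies of the same job. Then they, and all entries between them, contain the due date of the earlier one. At most $q$ entries of a day contain a given time point, so the two are at distance at most $q-1$. Hence $U$ is a $(k-1)$-fair schedule. ∎

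*Proof of Corollary 4.* The first part is contained in [1, Theorem 2].

For the second part, $P$ contains some $p\ge2$. The reduction in [1, Section 3] proves NP-hardness when all processing times equal two. Replacing every processing time by $p$ and every due date $d$ by $\lfloor dp/2\rfloor$ preserves all conflicts and creates no new ones. The estimate is Theorem 3.

For the third part, apply the first algorithm of Theorem 1 to the largest integer $k$ with $Q_k\ne\emptyset$, which is at least OPT. (If this integer is zero, return the empty schedule.) The lower bound is Theorem 2 with $p=\min P$ and $p'=\max P$. ∎

## 6 Summary and Discussion

Assuming P ≠ NP, we have determined the order of the additive error with which the optimal fairness can be estimated, for every finite set of processing times and every sufficiently large $k$. As soon as two processing times differ by at least two, the natural linear program attains this error up to a constant factor. For $\rho\le\sqrt k$ the error is $\Theta((\rho k)^{1/3})$, and a schedule that attains it can be found in polynomial time.

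### 6.1 Generalizations

- *Individual fairness parameters.* The rounding in Section 3 uses only that the fractional total of each client is at most $k$. If client $j$ requires $k_j\le k$ days and these requirements are fractionally feasible, the same proof serves it on at least $k_j-C\Lambda(k,\rho)$ days.
- *Days without requests.* Theorems 1 and 3 remain valid if clients may skip days. One simply omits the corresponding variables.
- *Error in terms of the number of days.* We always have $\mathrm{OPT}\le m$, and Theorem 2 needs only $m\le9k$ days. For a fixed set of processing times as in the third part of Corollary 4, the optimal worst-case error over periods of at most $m$ days is therefore $\Theta(m^{1/3})$, unless P = NP.

### 6.2 Open problems

- Can a schedule with loss $O(\Lambda(k,\rho))$ be constructed in polynomial time when $\sqrt k<\rho\le k^{1/2+o(1)}$? In this range our tight bound concerns the optimal value only. An algorithmic version of Lemma 7 would suffice.
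- For identical processing times, can an $(\mathrm{OPT}-O(1))$-fair schedule be constructed in polynomial time? Theorem 3 computes the value to within one, but obtains the schedule from a topological existence theorem.
- How does the optimal error change when several machines are available on each day?

## References

[1] K. Heeger, D. Hermelin, Y. Itzhaki, H. Molter, D. Shabtay. Fair repetitive interval scheduling. arXiv:2407.03987.

[2] K. Heeger, D. Hermelin, G. B. Mertzios, H. Molter, R. Niedermeier, D. Shabtay. Equitable scheduling on a single machine. arXiv:2010.04643.

[3] D. Hermelin, H. Molter, R. Niedermeier, M. Pinedo, D. Shabtay. Fairness in repetitive scheduling. arXiv:2112.13824.

[4] M. Koren, M. L. Pinedo, D. Shabtay. New complexity results for fair repetitive scheduling. arXiv:2608.19952.

[5] M. Buchem, N. Megow, M. Uetz, L. Winschermann. Approximating fair repetitive scheduling on heterogeneous machines. arXiv:2612.22435.

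[6] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl, R. Ziv. Fair representation by independent sets. arXiv:1611.03196.

[7] M. Alishahi, F. Meunier. Fair splitting of colored paths. arXiv:1704.02921.

[8] Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. Preprint, arXiv:2612.47190.

[9] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.

[10] S. R. Karingula, S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

[11] S. Guo, E. X. Fang, J. Lu. Vector balancing in polynomial time. arXiv:2609.23540.

[12] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *Proc. SODA*, 2011.

[13] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1):130–136, 1985.

[14] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7(2):151–160, 1986.

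[15] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3(1):1–8, 1981.

[16] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289(2):679–706, 1985.

[17] R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57(2), Article 11, 2010.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4):634–652, 1998.

[20] J. Brakensiek, V. Guruswami, M. Wrochna, S. Živný. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. *SIAM J. Comput.* 49(6):1232–1248, 2020.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
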